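# The Minimax Risk of Classifier Collaboration: The Hardest Shared Representation Is One-Hot

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tong, Xu, and Huang computed the expected population risk of federated learning with a shared representation, and reduced it by linearly combining the classifiers of different devices. We determine how far any algorithm can reduce it in the worst case. We assume that the devices have a common known input distribution, share a $d$-dimensional representation exactly, and hold $n\ge3$ samples each, and we let their number tend to infinity. For binary labels and task dissimilarity at most $v$, the minimax risk per device, in the worst case over finite input distributions, equals**

$$\max_{0\le\tau\le v}\ \mathbb E\left[\frac{\tau(1-\tau)}{1-\tau+N\tau}\right],\qquad N\sim\mathrm{Binomial}(n,1/d).$$

**The worst case is a signed one-hot representation. After normalization, the formula is exact for every number of labels if the features need not be centered, and holds up to an explicit error otherwise. The main step is a sharp upper bound on the learning curve of Bayesian linear regression in terms of leverage scores. It also gives, for $n\ge3$, the exact minimax risk of well-specified linear regression with bounded responses under the worst known design distribution.**

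## I. Introduction

When many devices hold few samples each, a common strategy is to learn one feature representation from all the data and a separate linear classifier on each device [2]. Tong, Xu, and Huang [1] analyzed the expected population risk (EPR) of this strategy when the number $k$ of devices is large. The cost of learning the representation then vanishes, and each device pays about $d|\mathcal Y|/n$ for its classifier. They also showed that the classifiers can collaborate. When the representation is shared exactly, shrinking each classifier toward the average with the best coefficient gives a limiting EPR per device of at most

$$\frac{V}{1+nV/(d|\mathcal Y|)},\tag{1}$$

where $V$ measures the dissimilarity of the tasks [1, Proposition 3.5].

Guarantee (1) holds for every representation, and its coefficient is optimal within one family of filters. This leaves open the best guarantee that an arbitrary algorithm can offer in terms of $n$, $d$, $|\mathcal Y|$, and $V$. To find it, one must identify the hardest representation together with the hardest population of tasks.

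A natural candidate divides the inputs into $d$ equally likely cells, and its risk is a classical calculation. The difficulty is to prove that nothing is harder. General feature vectors overlap, their lengths vary, and the label noise depends on both the input and the task population.

Our contributions are as follows. Throughout, the input distribution is known, the representation is shared exactly, and $n\ge3$.

1) We bound the learning curve of Bayesian linear regression by a function of the leverage scores. The bound is an equality for one-hot features with a diagonal prior covariance (Theorem 3.2).

2) We give a collaboration algorithm, which does not know the representation, and a lower bound for all algorithms. As $k\to\infty$ they match exactly in the model of [1] with binary labels, and for every label alphabet if the features need not be centered (Theorem 3.5). In these cases (1) can be improved by a factor of at most $2|\mathcal Y|/(|\mathcal Y|-1)$. We also locate the dissimilarity beyond which collaborating classifiers brings no worst-case gain.

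3) For general input spaces, we obtain the exact minimax risk of well-specified linear regression with bounded responses, in the worst case over design distributions (Theorem 4.1).

### A. Related Works

Optimal weights for model averaging are derived in [3]. Minimax results for collaboration include rates for personalized federated learning [4], relative risks for estimating many means as the dimension grows [5], and rates for shared subspace estimation [6]. Our formula is exact at each fixed $n$ and $d$.

For linear regression with bounded responses, the worst-case rate $\min\{1,d/n\}$ is known up to constants [7], [8]. Mourtada [9] found the exact minimax risk for unrestricted coefficients and bounded noise variance, which is infinite for discrete designs with $d\ge2$. Pathak, Wainwright, and Xiao [10] characterize the risk under elliptical constraints, up to constants, by the same type of trace functional as ours. This functional is also the learning curve of Gaussian process regression, for which bounds and approximations are given in [11]. To our knowledge, the extremal design and the exact worst-case risk for bounded responses have not been determined before.

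Several ingredients are classical. The case $d=1$ contains the minimax risk $(1+\sqrt n)^{-2}$ of Hodges and Lehmann [12] and Steinhaus [13]. The Dirichlet calculation in our lower bound is the one used for proportions under a random sample size [14], [15]. Our algorithm is best linear prediction with a covariance learned across tasks, as in [16]. The proof of Theorem 3.2 starts from Tropp's use of Lieb's concavity theorem [17].

## II. Problem Formulation

### A. Notations

Let $\mathcal X$ and $\mathcal Y$ be finite, with $m\triangleq|\mathcal Y|\ge2$. Let $P_X>0$ be known and let $P_Y$ be uniform. Device $i\in\{1,\dots,k\}$ holds $n$ i.i.d. samples from

$$P^{(i)}_{XY}(x,y)=P_X(x)P_Y(y)\left(1+\boldsymbol f^{\mathrm T}(x)\boldsymbol g_i(y)\right),\tag{2}$$

where $\boldsymbol f:\mathcal X\to\mathbb R^d$ is common to the devices and $\mathbb E_{P_Y}[\boldsymbol g_i]=\mathbf 0$. Thus the bias $V_{\tt SR}$ of [1] is zero.

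The model is *centered* if $\mathbb E_{P_X}[\boldsymbol f]=\mathbf 0$, as assumed in [1]. Otherwise the label frequencies may vary across devices, as they do for classifiers with an intercept, and $P_Y$ is only a reference distribution.

Embed the labels as unit vectors $\boldsymbol e(y)\triangleq\sqrt{m/(m-1)}\,(\boldsymbol\delta_y-\mathbf 1/m)$, and let $\boldsymbol\mu_i(x)\triangleq\mathbb E_{P^{(i)}}[\boldsymbol e(Y)\mid X=x]$. By (2), $\boldsymbol\mu_i(x)$ is linear in $\boldsymbol f(x)$. The loss of [1] is the squared Frobenius distance between canonical dependence matrices. It equals $m-1$ times the squared $L^2(P_X)$ distance between the corresponding functions $\boldsymbol\mu$. The EPR of an algorithm is therefore

$$R\triangleq(m-1)\sum_{i=1}^k\mathbb E\,\|\hat{\boldsymbol\mu}_i(X)-\boldsymbol\mu_i(X)\|^2,$$

where $X$ is a fresh input. With $\bar{\boldsymbol\mu}\triangleq\frac1k\sum_i\boldsymbol\mu_i$, define the *task covariance*

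$$K(x,x')\triangleq\frac1k\sum_{i=1}^k\left\langle\boldsymbol\mu_i(x)-\bar{\boldsymbol\mu}(x),\ \boldsymbol\mu_i(x')-\bar{\boldsymbol\mu}(x')\right\rangle .$$

It is positive semidefinite, has rank at most $d$, and satisfies $K(x,x)\le1$. The *dissimilarity* is $v\triangleq\mathbb E[K(X,X)]\in[0,1]$. The quantity $V$ in (1), called $V_{\tt GM}$ in [1], equals $(m-1)v$.

A *population* is a distribution over tasks (2) with a common $\boldsymbol f$. Its dissimilarity is defined in the same way, with the average over devices replaced by an expectation. The *minimax EPR* is

$$\mathsf R_{n,d}(v)\triangleq\sup_{\mathcal X,P_X}\ \limsup_{k\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\pi}\ \frac1k\,\mathbb E_\pi[R],$$

where the tasks are drawn i.i.d. from a population $\pi$ of dissimilarity at most $v$. We write $\mathsf R^\circ_{n,d}(v)$ when only centered populations are allowed.

Finally, with $N\sim\mathrm{Binomial}(n,1/d)$, let

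$$\rho_{n,d}(\tau)\triangleq\mathbb E\left[\frac{\tau(1-\tau)}{1-\tau+N\tau}\right],\qquad \rho^*_{n,d}(v)\triangleq\max_{0\le\tau\le v}\rho_{n,d}(\tau),\tag{3}$$

where $\rho_{n,d}(1)=(1-1/d)^n$ by continuity. The fraction equals $\tau$ when $N=0$ and is strictly concave in $\tau$ otherwise. Hence $\rho_{n,d}$ has a unique maximizer $\tau^*\in(0,1]$, and $\rho^*_{n,d}$ is concave and nondecreasing. Both functions are nondecreasing in $d$.

### B. The collaboration algorithm

Given a kernel $K$, inputs $x_1,\dots,x_n$, and $\epsilon\ge0$, let $\boldsymbol k(x)\triangleq(K(x,x_\ell))_{\ell=1}^n$. Let $\mathbf G_\epsilon$ be the $n\times n$ matrix with diagonal entries $1+\epsilon$ and off-diagonal entries $K(x_\ell,x_{\ell'})$.

**Covariance Filtering Algorithm.** The server estimates $\bar{\boldsymbol\mu}$ and $K$ by empirical moments, as specified in Appendix E. Using these estimates and $\epsilon=k^{-1/6}$, a device with samples $(x_\ell,y_\ell)$ outputs

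$$\hat{\boldsymbol\mu}(x)=\bar{\boldsymbol\mu}(x)+\sum_{\ell=1}^n\left[\mathbf G_\epsilon^{-1}\boldsymbol k(x)\right]_\ell\left(\boldsymbol e(y_\ell)-\bar{\boldsymbol\mu}(x_\ell)\right).\tag{4}$$

Its EPR is denoted by $R_{\tt CF}$. The algorithm is given neither $\boldsymbol f$, $d$, nor $v$.

## III. EPR Limits: The Discrete Case

All proofs are in the Appendix.

### A. A lower bound for all algorithms

**Theorem 3.1 (One-hot populations):** Let $n\ge3$, $d\ge1$, $m\ge2$, and $\tau\in[0,1]$. In each case below, there are an input distribution and a population of dissimilarity at most $\tau$ for which the bound holds for every $k$ and every algorithm, even one that knows the population.

1) Without centering, and also with centering when $m=2$,
$$\tfrac1k\mathbb E[R]\ge(m-1)\rho_{n,d}(\tau).$$

2) With centering, for every $m$ and $d\ge2$,
$$\frac1k\mathbb E[R]\ge(m-1)\left[\left(1-\sqrt{\frac{6m\log d}{d}}\right)\rho_{n,d}(\tau)-\frac{3m\log(n+1)}{d}\right].$$

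### B. No representation is harder

For $w,a>0$, define

$$\gamma(w,a)\triangleq\int_0^1a(1-t)^{a-1}(1-wt)_+^n\,\mathrm dt.\tag{5}$$

If $w\le1$ and $N\sim\mathrm{Binomial}(n,w)$, then $(1-wt)^n=\mathbb E(1-t)^N$, so $\gamma(w,a)=\mathbb E[a/(a+N)]$. This is the factor by which $N$ direct observations reduce a prior variance when the noise variance is $a$ times the prior variance.

The next two results hold on any input space. In both, $X,X_1,\dots,X_n$ are i.i.d.

**Theorem 3.2 (Leverage bound):** Let $n\ge1$, $\mathbb E[\boldsymbol f(X)\boldsymbol f^{\mathrm T}(X)]=\mathbf I_d$, $\boldsymbol\Lambda\succ0$, and $\sigma^2(x)>0$. Put $s(x)\triangleq\boldsymbol f^{\mathrm T}(x)\boldsymbol\Lambda\boldsymbol f(x)$. Then

$$\mathbb E\operatorname{tr}\left(\boldsymbol\Lambda^{-1}+\sum_{\ell=1}^n\frac{\boldsymbol f(X_\ell)\boldsymbol f^{\mathrm T}(X_\ell)}{\sigma^2(X_\ell)}\right)^{-1}\le\ \mathbb E\left[s(X)\,\gamma\!\left(\frac1{\|\boldsymbol f(X)\|^2},\frac{\sigma^2(X)}{s(X)}\right)\right],\tag{6}$$

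where inputs with $\boldsymbol f(x)=\mathbf 0$ contribute zero. Equality holds if $\mathcal X=\{1,\dots,d\}$, $\boldsymbol f(x)=\boldsymbol\delta_x/\sqrt{P_X(x)}$, and $\boldsymbol\Lambda$ is diagonal.

The left side is the Bayes risk of linear regression with a Gaussian prior and Gaussian noise. On average, an input of leverage $\|\boldsymbol f(x)\|^2$ is thus predicted at least as well as an isolated cell of probability $1/\|\boldsymbol f(x)\|^2$. Optimizing over the leverages and the signal strengths gives the following bound.

**Proposition 3.3:** Let $n\ge3$ and $\epsilon>0$. Let $K$ be a positive semidefinite kernel of rank at most $d$, with $K(X,X)\le1$ almost surely and $\mathbb E[K(X,X)]\le v\le1$. Then

$$\mathbb E\left[K(X,X)-\boldsymbol k^{\mathrm T}(X)\mathbf G_\epsilon^{-1}\boldsymbol k(X)\right]\le(1+\epsilon)\rho^*_{n,d}(v).$$

**Theorem 3.4 (EPR of Covariance Filtering Algorithm):** Let $n\ge3$. For any fixed tasks (2) of dissimilarity $v$, centered or not,

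$$\tfrac1kR_{\tt CF}\le(m-1)\rho^*_{n,d}(v)+Ck^{-1/6},$$

where $C$ depends only on $n$, $m$, and $P_X$.

**Theorem 3.5 (Minimax EPR):** For all $n\ge3$, $d\ge1$, $m\ge2$, and $v\in[0,1]$,

$$\mathsf R_{n,d}(v)=(m-1)\rho^*_{n,d}(v).$$

For $m=2$, also $\mathsf R^\circ_{n,d}(v)=\rho^*_{n,d}(v)$. For fixed $m\ge3$, $v>0$, and $\alpha\in(0,\infty)$, the ratio $\mathsf R^\circ_{n,d}(v)/\mathsf R_{n,d}(v)$ tends to one as $d\to\infty$ with $n/d\to\alpha$.

### C. Comparisons with the earlier EPRs

**Corollary 3.6:** Let $n\ge3$ and $\alpha\triangleq n/d$.

1) For every $v\in[0,1]$,
$$\frac12\cdot\frac v{1+\alpha v}\le\rho^*_{n,d}(v)\le\frac v{1+\alpha v}.$$

2) If $n\le(d-1)\log2$, then $\tau^*=1$ and $\rho^*_{n,d}(1)=(1-1/d)^n$.

3) If $\alpha\ge6$, then
$$(1+\sqrt\alpha)^{-2}\le\rho^*_{n,d}(1)\le(1+\sqrt{\alpha-1})^{-2}.$$
Moreover, $\tau^*\sqrt\alpha\to1$ as $\alpha\to\infty$.

Consider the cases in which Theorem 3.5 is exact. Part 1 shows that no algorithm improves the guarantee (1) by more than a factor $2m/(m-1)$. Part 3 gives

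$$\rho^*_{n,d}(1)=\frac dn-2\left(\frac dn\right)^{3/2}+O\!\left(\frac{d^2}{n^2}\right).$$

The best worst-case correction to the leading term therefore has order $n^{-3/2}$. For comparison, the gain for fixed tasks in [1, Theorem 3.7] has order $n^{-2}$.

There is also a new transition point. A bound on the dissimilarity lowers the minimax EPR exactly when $v<\tau^*$. For large $n/d$ the transition occurs at $n\approx d/v^2$, whereas the point $n^{**}$ of [1], at which a shared representation overtakes a global model, has order $d/v$.

**TABLE I. Guarantees on the EPR per device as $k\to\infty$**

| Algorithm | Guarantee |
|---|---|
| Shared representation [1] | $dm/n$ |
| Classifier collaboration with oracle coefficients [1] | $V/(1+nV/(dm))$ |
| Covariance filtering, $n\ge3$ | $(m-1)\rho^*_{n,d}\big(V/(m-1)\big)$ |

## IV. EPR Limits: The Continuous Case

We now allow an arbitrary input space and consider one device that knows the representation. Let $\boldsymbol f(X)\in\mathbb R^d$ have a known distribution with finite second moments. Let $\mathcal P$ be the class of models for a Euclidean-valued response $\boldsymbol Z$ such that

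- $\boldsymbol\mu(X)\triangleq\mathbb E[\boldsymbol Z\mid X]$ is linear in $\boldsymbol f(X)$, and
- $\mathbb E[\|\boldsymbol Z\|^2\mid X]\le1$.

Classification corresponds to $\boldsymbol Z=\boldsymbol e(Y)$.

**Theorem 4.1:** For $n\ge3$ and every such design,

$$\inf_{\hat{\boldsymbol\mu}}\ \sup_{\mathcal P}\ \mathbb E\|\hat{\boldsymbol\mu}(X)-\boldsymbol\mu(X)\|^2\le\rho^*_{n,d}(1).$$

Equality holds when $\boldsymbol f(X)$ is uniform on a basis of $\mathbb R^d$, even if the response is restricted to $\{-1,1\}$.

In particular, when $v\ge\tau^*$, a device that is given the representation achieves the value $\mathsf R_{n,d}(v)$ without further collaboration.

## V. Conclusion

For exactly shared representations and $n\ge3$, we determined the best worst-case guarantee for classifier collaboration with many devices. The answer is exact for binary labels, and for all label alphabets when the features need not be centered. Three questions remain open: the exact value for centered features with $m\ge3$, the effect of a representation that is only approximately shared, and the optimal dependence on $k$.

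## Appendix

### A. Proof of Theorem 3.1

The case $\tau=0$ is trivial, so let $a\triangleq1/\tau-1$. Since the tasks are i.i.d. from a known population, the other devices carry no information about a given device. It suffices to bound the Bayes risk of one device.

*Part 1.* Let $X$ be uniform on $\{1,\dots,d\}$ and $\boldsymbol f(j)=\sqrt d\,\boldsymbol\delta_j$. Draw the label distributions $p_j=P_{Y|X=j}$ independently from $\mathrm{Dirichlet}(a/m,\dots,a/m)$. For $a=0$, take a uniformly random point mass. The mean $\boldsymbol\mu(j)$ satisfies $\mathbb E\boldsymbol\mu(j)=\mathbf 0$ and $\mathbb E\|\boldsymbol\mu(j)\|^2=1/(a+1)=\tau$.

If cell $j$ receives $N\ge1$ samples, the posterior mean of $\boldsymbol\mu(j)$ is $\sum_{\ell:x_\ell=j}\boldsymbol e(y_\ell)/(a+N)$. Its mean squared error is

$$\frac{a^2\tau+N(1-\tau)}{(a+N)^2}=\frac{\tau(1-\tau)}{1-\tau+N\tau}.$$

For $N=0$ the error is $\tau$. Averaging gives $\rho_{n,d}(\tau)$.

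For a centered model with $m=2$, take $X=(j,\varsigma)$ uniform on $\{1,\dots,d\}\times\{\pm1\}$, with $\boldsymbol f(j,\varsigma)=\varsigma\sqrt d\,\boldsymbol\delta_j$ and $\boldsymbol\mu(j,\varsigma)=\varsigma\boldsymbol\mu(j)$. Swapping the label whenever $\varsigma=-1$ recovers the previous experiment.

*Part 2.* Put $\delta\triangleq\sqrt{6m\log d/d}$. We may assume $\delta<1$, which forces $d>8$. Give each of the cells $1,\dots,d$ probability $(1-\delta)/d$, and add a cell $0$ of probability $\delta$. Let $\boldsymbol f$ be an orthonormal basis of the zero-mean functions.

Draw $p_1,\dots,p_d$ as above, let $\bar p$ be their average, and put

$$p_0\triangleq\big(P_Y-(1-\delta)\bar p\big)/\delta .$$

If $p_0\ge0$, these distributions define a centered task. Otherwise use the task with uniform labels in every cell. The second case requires $\bar p(y)>(1+\delta)/m$ for some $y$. By Chernoff's bound, its probability is at most $me^{-\delta^2d/(3m)}=m/d^2$. The dissimilarity is at most $(1-\delta)\tau+\tau/(\delta d)\le\tau$.

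We count only the loss in cells $1,\dots,d$, and may assume that all estimates lie in the unit ball. Consider the modified experiment in which these cells always keep their distributions $p_j$. This changes the risk by at most $4m/d^2$.

In the modified experiment, let $D$ consist of all inputs and the labels outside cell $0$. Let $W$ be the label counts in cell $0$. The pair $(D,W)$ is sufficient. Given $D$ alone, the Bayes risk in each cell is at least $\rho_{n,d}(\tau)$, since the cell counts are stochastically smaller than in Part 1. The $p_j$ are independent given $D$, so Pinsker's inequality gives

$$\sum_{j=1}^d\mathbb E\big\|\mathbb E[\boldsymbol\mu(j)\mid D,W]-\mathbb E[\boldsymbol\mu(j)\mid D]\big\|^2\le2\sum_{j=1}^dI(p_j;W\mid D)\le2H(W)\le2m\log(n+1).$$

The Bayes risk in the original experiment is therefore at least

$$(1-\delta)\rho_{n,d}(\tau)-\frac{2m\log(n+1)}d-\frac{4m}{d^2}.$$

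The last term is at most $m\log(n+1)/d$. ∎

### B. Proof of Theorem 3.2

We use three standard facts about symmetric matrices.

- For fixed $\mathbf H$ and independent $\mathbf Z_\ell\preceq0$, we have $\mathbb E\operatorname{tr}\exp(\mathbf H+\sum_\ell\mathbf Z_\ell)\le\operatorname{tr}\exp(\mathbf H+\sum_\ell\log\mathbb Ee^{\mathbf Z_\ell})$. This follows by iterating [17, Corollary 3.3].
- The maps $\log$ and $\operatorname{tr}\exp$ are monotone in the semidefinite order, and $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ (the Golden–Thompson inequality) [18].
- If $\mathcal T$ is a positive unital linear map and $h\ge0$, then $\mathcal T[h^{1/n}]\preceq\mathcal T[h]^{1/n}$. This is Jensen's operator inequality for the operator concave function $y^{1/n}$ [19].

We take $\mathcal T[h]\triangleq\mathbb E[h(X)\boldsymbol f(X)\boldsymbol f^{\mathrm T}(X)]$, which is positive and unital. Fix $r>0$. For $\boldsymbol f(x)\ne\mathbf 0$, put

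$$w(x)\triangleq\|\boldsymbol f(x)\|^{-2},\qquad b_r(x)\triangleq w(x)\left(1-e^{-r/(w(x)\sigma^2(x))}\right),\qquad h_r\triangleq(1-b_r)_+^n .$$

The rank-one matrix $\mathbf Z\triangleq-r\boldsymbol f\boldsymbol f^{\mathrm T}/\sigma^2$ satisfies $e^{\mathbf Z}=\mathbf I-b_r\boldsymbol f\boldsymbol f^{\mathrm T}$. Therefore

$$0\prec\mathbb Ee^{\mathbf Z}=\mathcal T[1-b_r]\preceq\mathcal T[h_r^{1/n}]\preceq\mathcal T[h_r]^{1/n},$$

and so $n\log\mathbb Ee^{\mathbf Z}\preceq\log\mathcal T[h_r]$. Let $\mathbf A$ be the matrix that is inverted in (6). Then

$$\mathbb E\operatorname{tr}e^{-r\mathbf A}\le\operatorname{tr}\exp\left(-r\boldsymbol\Lambda^{-1}+\log\mathcal T[h_r]\right)\le\mathbb E\left[h_r(X)\,\boldsymbol f^{\mathrm T}(X)e^{-r\boldsymbol\Lambda^{-1}}\boldsymbol f(X)\right].$$

Integrating over $r$ gives

$$\mathbb E\operatorname{tr}\mathbf A^{-1}\le\mathbb E\left[\boldsymbol f^{\mathrm T}(X)\psi_X(\boldsymbol\Lambda)\boldsymbol f(X)\right],\qquad\psi_x(\lambda)\triangleq\int_0^\infty e^{-r/\lambda}h_r(x)\,\mathrm dr .$$

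Since $h_r(x)$ is nonincreasing in $r$, the function $\psi_x$ is a mixture of the concave functions $\lambda(1-e^{-T/\lambda})$ with $T\in[0,\infty]$. Jensen's inequality in the eigenbasis of $\boldsymbol\Lambda$ yields $\boldsymbol f^{\mathrm T}\psi_x(\boldsymbol\Lambda)\boldsymbol f\le\psi_x(ws)/w$. The substitution $t=1-e^{-r/(w\sigma^2)}$ shows that $\psi_x(ws)=ws\,\gamma(w,\sigma^2/s)$. This proves (6).

In the one-hot diagonal case, both sides equal $\sum_xP_X(x)\,\mathbb E\big(1/s(x)+N_x/\sigma^2(x)\big)^{-1}$, where $N_x$ counts the samples at $x$. ∎

### C. Concavity in the cell probability

Extend $\gamma$ continuously by $\gamma(w,0)\triangleq(1-w)^n_+$.

**Lemma A.1:** Let $n\ge3$ and $\xi\ge0$. The function

$$F_\xi(w)\triangleq\sup_{a\ge0}\Phi(w,a),\qquad\Phi(w,a)\triangleq w\,\frac{\gamma(w,a)-\xi}{1+a},$$

is concave and nondecreasing on $(0,\infty)$.

*Proof.* If $\xi\ge1$, then $F_\xi=0$. Assume $\xi<1$. As $a\to\infty$ we have $\gamma\to1$, so $F_\xi>0$ and the supremum is attained. A positive concave function on $(0,\infty)$ is nondecreasing, so it suffices to prove concavity. Subscripts $w$ and $a$ denote partial derivatives.

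*Step 1: Reduction to interior maximizers.* Put $\varphi(t)\triangleq(1-wt)_+^{n-1}$. Integration by parts gives

$$\gamma=1-nw\int_0^1(1-t)^a\varphi(t)\,\mathrm dt,\tag{7}$$

so $\gamma_{aa}<0$. The derivative $\Phi_a$ has the sign of $(1+a)\gamma_a-\gamma+\xi$, which is strictly decreasing in $a$. The maximizer $a(w)$ is thus unique and continuous, and $F_\xi$ is continuously differentiable by the envelope theorem.

For $w<1$, let $\pi_j\triangleq\binom nj\big(\frac w{1-w}\big)^j$. The binomial form of $\gamma$ gives

$$\gamma-(1+a)\gamma_a=(1-w)^n\Big(1-\sum_{j=1}^n\pi_jD_j\Big),\qquad D_j\triangleq\frac{j-a^2}{(a+j)^2}.\tag{8}$$

We have $a(w)=0$ exactly when $w<1$ and (8), evaluated at $a=0$, is at least $\xi$. Both factors in (8) then decrease in $w$, so these $w$ form an interval $(0,w_0]$. On this interval $\pi_1\le1$, that is, $w\le1/(n+1)$. Hence $F_\xi(w)=w(1-w)^n-\xi w$ is concave there.

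Now fix $w>w_0$, let $a=a(w)>0$, and put $U\triangleq\gamma/(1+a)$. The condition $\Phi_a=0$ gives

$$U_a=-\xi/(1+a)^2\le0.\tag{9}$$

At this point, $\Phi_{wa}=wU_{wa}$ and $\Phi_{aa}=w\gamma_{aa}/(1+a)$. Hence

$$F_\xi''(w)=\Phi_{ww}-\frac{\Phi_{wa}^2}{\Phi_{aa}}=-\frac{2n}{1+a}\min_{\theta\in\mathbb R}Q(\theta),\qquad Q(\theta)\triangleq A-B\theta+C\theta^2,$$

where $A\triangleq-(w\gamma)_{ww}/(2n)$, $B\triangleq(1+a)U_{wa}/n$, and $C\triangleq-\gamma_{aa}/(2nw)$.

Write $z\triangleq t/(1-t)$, $L\triangleq-\log(1-t)$, and $\mathrm d\omega\triangleq(1-t)^a\varphi(t)\,\mathrm dt$. Differentiating (5) and (7) gives

$$A=\frac a2\int_0^1(1-t)^{a-1}(t^2\varphi)'\,\mathrm dt,\quad B=\int z\Big(aL-\frac1{1+a}\Big)\mathrm d\omega,\quad C=\frac12\int L^2\,\mathrm d\omega.\tag{10}$$

We must show that $Q\ge0$.

*Step 2: It suffices to treat $\theta\ge0$.* We have $U_a=\int_0^1\chi(t)(1-wt)^n_+\,\mathrm dt$, where

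$$\chi(t)\triangleq\frac a{1+a}(1-t)^{a-1}\left(\frac1{a(1+a)}-L\right).$$

The function $\chi$ changes sign once, from positive to negative. By (9), it does so at a point where $1-wt>0$. The integral therefore remains nonpositive when its integrand is multiplied by a nonnegative nondecreasing function.

The multiplier $nt/(1-wt)$ gives $-U_{wa}\le0$, so $B\ge0$. Thus $Q(\theta)\ge Q(0)$ for $\theta\le0$.

If $w\ge1$, we can also use the multiplier $(1-t)^n/(1-wt)^n$. Since $\chi\le0$ on $[1/w,1)$, this gives $U_a(1,a)\le0$. As $U(1,a)=a/((1+a)(a+n))$, we obtain

$$a\ge\sqrt n\quad\text{whenever }w\ge1.\tag{11}$$

*Step 3: A sufficient condition, and the case $w\ge1$.* Regard (10) as defining $Q$ for a general $\varphi\ge0$. Suppose that $a>1$ and that $\varphi(t)/(1-t)^j$ is nonincreasing. Integration by parts gives $A=\frac12a(a-1)\int z^2\,\mathrm d\omega$. For $\theta\ge0$, the arithmetic–geometric mean inequality and the bound $a-\sqrt{a(a-1)}\le a/(2a-1)$ give

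$$Q(\theta)\ge\theta\left(\frac1{1+a}\int z\,\mathrm d\omega-\frac a{2a-1}\int zL\,\mathrm d\omega\right).$$

Since $L$ is increasing, the ratio $\int zL\,\mathrm d\omega/\int z\,\mathrm d\omega$ is at most its value for $\varphi=(1-t)^j$, which is $\frac1{a+j}+\frac1{a+j+1}$. Therefore $Q\ge0$ on $[0,\infty)$ provided that

$$\frac{(j-1)a}{a+j}+\frac{ja}{a+j+1}\ge1.\tag{12}$$

The left side increases in $a$. Condition (12) holds for $j=3$ and $a>1$, and for $j=2$ and $a\ge\sqrt3$.

If $w\ge1$, then $\varphi(t)/(1-t)^2$ is nonincreasing because $n\ge3$. Together with (11), this settles the case $w\ge1$.

*Step 4: Binomial expansion for $w<1$.* Let $\pi_j'\triangleq\binom{n-1}j\big(\frac w{1-w}\big)^j\le\pi_j$, so that $\varphi=(1-w)^{n-1}\sum_j\pi'_j(1-t)^j$. Put $\theta=(1+a)\vartheta$ with $\vartheta\ge0$. Since (10) is linear in $\varphi$, $Q$ is a positive multiple of $\sum_j\pi'_jq_j$. Here $q_0=(1-\vartheta)^2$ and, for $j\ge1$ and $M\triangleq a+j$,

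$$q_j=\frac{a(a^2-1)}{M(M^2-1)}-\vartheta\,(a+1)\frac{a(a+1)(2M+1)-M(M+1)}{M^2(M+1)^2}+\vartheta^2\frac{(a+1)^3}{(M+1)^3}.\tag{13}$$

As $\pi_0'=1$, it remains to prove

$$\pi'_1q_1\ge-\tfrac56q_0\qquad\text{and}\qquad\sum_{j\ge2}\pi'_jq_j\ge-\tfrac16q_0.\tag{14}$$

*Step 5: The term $j=1$.* With $\kappa\triangleq\frac{2-a^2}{(a+1)(a+2)}$, expanding (13) shows that

$$q_1+\kappa q_0=\frac{\big((2a+3)\vartheta-(a+2)\big)^2}{(a+1)(a+2)^3}\ge0.$$

It suffices to prove $\kappa\pi'_1\le5/6$. Suppose that this fails. Then $a<\sqrt2$, so $D_j>0$ for $j\ge2$. We have $\pi_2=\pi_1\pi'_1/2$ and $\pi_1\ge\pi_1'>5/(6\kappa)$. By (8) and (9),

$$1\ge\pi_1D_1+\pi_2D_2=\pi_1\left(\frac{1-a}{1+a}+\kappa\pi'_1\,\frac{a+1}{2(a+2)}\right)>\frac{5(29-2a-7a^2)}{72(2-a^2)}.$$

The last expression exceeds one because $37a^2-10a+1>0$. This is a contradiction.

*Step 6: The terms $j\ge2$ when $a>1$.* Step 3 gives $q_j\ge0$ for $j\ge3$. For $j=2$, (13) reads

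$$q_2=\frac{a(a-1)}{(a+2)(a+3)}-\vartheta\,\frac{2(a+1)(a^3+3a^2-3)}{(a+2)^2(a+3)^2}+\vartheta^2\frac{(a+1)^3}{(a+3)^3},\tag{15}$$

and

$$\min_{\vartheta\in\mathbb R}q_2=\frac{2a^4+8a^3+6a^2-8a-9}{(a+1)(a+2)^4(a+3)}.$$

The numerator increases for $a\ge1$, equals $-1$ at $a=1$, and is positive at $a=1.1$. Only the range $1<a<1.1$ remains, and there $q_2\ge-1/648$.

In this range the constant term of (15) is positive. Hence $q_2<0$ requires

$$\vartheta<\frac{2(a^3+3a^2-3)(a+3)}{(a+1)^2(a+2)^2}<\frac12,$$

in which case $q_0>1/4$. Thus $q_2\ge-q_0/162$. Also $\kappa>0.12$, so Step 5 gives $\pi'_1<7$ and $\pi'_2\le(\pi_1')^2/2<25$. Since $25/162<1/6$, (14) follows.

*Step 7: The terms $j\ge2$ when $a\le1$.* Now every $D_j$ is nonnegative, and (8) and (9) give $\sum_{j\ge2}\pi'_jD_j\le1$. It suffices to show that $q_j\ge-D_jq_0/6$.

Let $j\ge3$. Then $a(a+1)\le M/2$, so the middle term of (13) is nonnegative. Put $c\triangleq a(1-a^2)/(M(M^2-1))$. We have $a(1-a)/(a+1)^2\le1/8$ and $(M+1)^2/(M(M-1))\le8/3$, so the coefficient of $\vartheta^2$ is at least $3c$. Hence

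$$q_j\ge c(3\vartheta^2-1)\ge-\tfrac32c\,q_0 .$$

Moreover, $a(1-a^2)\le2/5$ and $M/(M^2-1)\le3/8$. Therefore $\frac32c\le1/(3M^2)\le D_j/6$.

For $j=2$, write $(a+2)^2(q_2+D_2q_0/6)=c_0-c_1\vartheta+c_2\vartheta^2$. On $0\le a\le1$ we have

$$\frac{a+2}{a+3}\le\frac34,\qquad\frac29\le\frac{2(a+1)}{(a+3)^2}\le\frac14,\qquad\frac{a+1}{a+3}\ge\frac a2,\qquad(a+2)^2\ge9a .$$

Inserting these bounds into (15) gives

$$c_0\ge\tfrac13-\tfrac34a+\tfrac7{12}a^2\ge\tfrac{31}{336},\qquad c_1\le\tfrac23a^2,\qquad c_2\ge\tfrac98a^4+\tfrac16\ge\tfrac{31}{24}a^4 .$$

Since $4\cdot\frac{31}{336}\cdot\frac{31}{24}>\frac49$, we have $c_1\le2\sqrt{c_0c_2}$. The quadratic is therefore nonnegative for $\vartheta\ge0$. This proves (14) and the lemma. ∎

### D. Proof of Proposition 3.3

Let $K'\triangleq K/(1+\epsilon)$. The claim is trivial if $K=0$. Since $\rho^*_{n,d}$ is nondecreasing in $d$, we may assume that the rank of $K$ on $L^2(P_X)$ is exactly $d$. Write $K'(x,x')=\boldsymbol f^{\mathrm T}(x)\boldsymbol\Lambda\boldsymbol f(x')$ with $\mathbb E[\boldsymbol f\boldsymbol f^{\mathrm T}]=\mathbf I_d$ and $\boldsymbol\Lambda\succ0$. Put $s(x)=K'(x,x)$ and $\sigma^2=1-s>0$.

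By the Woodbury identity, the quantity to be bounded is $1+\epsilon$ times the left side of (6). Call that left side $J$. With $a=\sigma^2/s$ we have $s=1/(1+a)$. For every $\xi\ge0$, Theorem 3.2 gives

$$J\le\xi\,\mathbb E[s(X)]+\mathbb E\left[\|\boldsymbol f\|^2F_\xi(\|\boldsymbol f\|^{-2})\right]\le\xi v+d\,F_\xi(1/d).$$

The second inequality uses Lemma A.1 and Jensen's inequality under the probability measure $\|\boldsymbol f\|^2P_X/d$. Under this measure, $\|\boldsymbol f\|^{-2}$ has mean at most $1/d$.

Substituting $\tau=1/(1+a)$ gives $dF_\xi(1/d)=\max_{\tau\in[0,1]}\big(\rho_{n,d}(\tau)-\xi\tau\big)$. Take $\xi=0$ if $v\ge\tau^*$, and $\xi=\rho_{n,d}'(v)\ge0$ otherwise. By concavity of $\rho_{n,d}$, we obtain $J\le\rho^*_{n,d}(v)$ in both cases. ∎

### E. Proofs of Theorems 3.4 and 3.5

First run (4) with the true $\bar{\boldsymbol\mu}$ and $K$, on a device $I$ chosen uniformly at random. Its inputs are independent of $I$. Condition on them and put $\boldsymbol r_\ell\triangleq\boldsymbol e(y_\ell)-\bar{\boldsymbol\mu}(x_\ell)$. Then $\mathbb E\|\boldsymbol r_\ell\|^2\le1$, and for $\ell\ne\ell'$,

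$$\mathbb E\langle\boldsymbol r_\ell,\boldsymbol r_{\ell'}\rangle=K(x_\ell,x_{\ell'}),\qquad\mathbb E\langle\boldsymbol r_\ell,\boldsymbol\mu_I(x)-\bar{\boldsymbol\mu}(x)\rangle=K(x,x_\ell).$$

For any weights $\boldsymbol c\in\mathbb R^n$, the mean squared error of $\bar{\boldsymbol\mu}(x)+\sum_\ell c_\ell\boldsymbol r_\ell$ is therefore at most

$$K(x,x)-2\boldsymbol c^{\mathrm T}\boldsymbol k(x)+\boldsymbol c^{\mathrm T}\mathbf G_0\boldsymbol c.\tag{16}$$

Take $\boldsymbol c=\mathbf G_\epsilon^{-1}\boldsymbol k(x)$ and use $\mathbf G_0\preceq\mathbf G_\epsilon$. By Proposition 3.3, the average error is at most $(1+\epsilon)\rho^*_{n,d}(v)$.

The server uses the first two samples of each device. It averages over the devices the statistics

$$\frac{\mathbb 1\{x_1=x\}\,\boldsymbol e(y_1)}{P_X(x)}\qquad\text{and}\qquad\frac{\mathbb 1\{x_1=x,\ x_2=x'\}\,\langle\boldsymbol e(y_1),\boldsymbol e(y_2)\rangle}{P_X(x)P_X(x')}.$$

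These averages are unbiased for $\bar{\boldsymbol\mu}(x)$ and $K(x,x')+\langle\bar{\boldsymbol\mu}(x),\bar{\boldsymbol\mu}(x')\rangle$, and have variance $O(1/k)$. The server projects the first onto the unit ball and subtracts its Gram matrix from the second. It then takes the Euclidean projection onto the convex set of positive semidefinite matrices with diagonal at most one. The resulting estimates of $\bar{\boldsymbol\mu}$ and $K$ have mean squared error $O(1/k)$.

On these convex sets $\mathbf G_\epsilon\succeq\epsilon\mathbf I$. For every sample, (4) is thus Lipschitz in $(\bar{\boldsymbol\mu},K)$ with constant $O(\epsilon^{-2})$. The triangle inequality in $L^2$ gives

$$\sqrt{\frac{R_{\tt CF}}{k(m-1)}}\le\sqrt{(1+\epsilon)\rho^*_{n,d}(v)}+O(\epsilon^{-2}k^{-1/2}).$$

With $\epsilon=k^{-1/6}$, this proves Theorem 3.4.

For i.i.d. tasks, the expected dissimilarity of the $k$ tasks is at most that of the population. Since $\rho^*_{n,d}$ is concave and nondecreasing, Theorem 3.4 gives

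$$\mathsf R^\circ_{n,d}(v)\le\mathsf R_{n,d}(v)\le(m-1)\rho^*_{n,d}(v).$$

Theorem 3.1 with $\tau=\min\{v,\tau^*\}$ gives the matching lower bounds. For the limiting statement, note that $\rho^*_{n,d}(v)$ stays bounded away from zero by Part 1 of Corollary 3.6. This proves Theorem 3.5. ∎

### F. Proof of Corollary 3.6

*Part 1.* In the one-hot experiment of Appendix A, the estimate $c\,\frac dn\sum_{\ell:x_\ell=j}\boldsymbol e(y_\ell)$ has risk at most $(1-c)^2\tau+c^2/\alpha$. Optimizing over $c$ gives $\rho_{n,d}(\tau)\le\tau/(1+\alpha\tau)$, which increases in $\tau$.

Conversely, Jensen's inequality in $N$ gives

$$\rho_{n,d}(\tau)\ge\left(\frac1\tau+\frac\alpha{1-\tau}\right)^{-1}.\tag{17}$$

At $\tau_0\triangleq1/(1+\sqrt\alpha)$, the right side equals $(1+\sqrt\alpha)^{-2}\ge1/(2+2\alpha)$. This settles the case $v\ge\tau_0$. For $0<v<\tau_0$, take $\tau=v$. The claim then reduces to $\alpha(2v-1)/(1-v)\le1/v$, which follows from $\alpha<(1-v)^2/v^2$.

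*Part 2.* We have

$$\rho_{n,d}'(1)=\mathbb P(N=0)-\mathbb E[N^{-1};N\ge1]\ge2\,\mathbb P(N=0)-1.$$

This is nonnegative because $\mathbb P(N=0)\ge e^{-n/(d-1)}\ge1/2$.

*Part 3.* The lower bound is (17) at $\tau_0$. For $a=1/\tau-1\ge1$, (5) gives $\gamma(1/d,a)\le a/(a-1+\alpha)$, so

$$\rho_{n,d}(\tau)\le\left(\alpha+a+\frac{\alpha-1}a\right)^{-1}\le(1+\sqrt{\alpha-1})^{-2}.$$

For $\alpha\ge6$, we have $\rho_{n,d}(1/2)\le1/(2\alpha)<\rho_{n,d}(\tau_0)$. By concavity $\tau^*<1/2$, so the displayed bound applies at $\tau^*$. Comparing it with the lower bound shows that $a^*\triangleq1/\tau^*-1$ satisfies $a^*+(\alpha-1)/a^*\le1+2\sqrt\alpha$. Hence $a^*/\sqrt\alpha\to1$. ∎

### G. Proof of Theorem 4.1

After a linear change of the features, which can only lower $d$, assume that $\mathbb E[\boldsymbol f\boldsymbol f^{\mathrm T}]=\mathbf I_d$. Let $\mathcal K$ be the set of $\boldsymbol\Lambda\succeq0$ such that $\boldsymbol f^{\mathrm T}\boldsymbol\Lambda\boldsymbol f\le1$ almost surely. It is convex and compact.

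Consider estimators $\sum_\ell c_\ell(x;X_1,\dots,X_n)\boldsymbol Z_\ell$ with bounded measurable weights $\boldsymbol c$. Let $J(\boldsymbol c,\boldsymbol\Lambda)$ be the expectation of (16) for the kernel $K(x,x')=\boldsymbol f^{\mathrm T}(x)\boldsymbol\Lambda\boldsymbol f(x')$. If a model in $\mathcal P$ has $\boldsymbol\mu=\boldsymbol\Theta\boldsymbol f$, then $\boldsymbol\Theta^{\mathrm T}\boldsymbol\Theta\in\mathcal K$. Expanding the square shows that its risk is at most $J(\boldsymbol c,\boldsymbol\Theta^{\mathrm T}\boldsymbol\Theta)$.

The function $J$ is convex in $\boldsymbol c$, and is affine and continuous in $\boldsymbol\Lambda$ on the compact convex set $\mathcal K$. Under these conditions, Fan's minimax theorem [20] gives

$$\inf_{\boldsymbol c}\max_{\boldsymbol\Lambda\in\mathcal K}J=\max_{\boldsymbol\Lambda\in\mathcal K}\inf_{\boldsymbol c}J .$$

For each $\boldsymbol\Lambda$, take $\boldsymbol c=\mathbf G_\epsilon^{-1}\boldsymbol k$ and let $\epsilon\to0$. Proposition 3.3 bounds the right side by $\rho^*_{n,d}(1)$.

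The matching lower bound is the one-hot experiment of Appendix A with $m=2$, $k=1$, and $\tau=\tau^*$. ∎
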